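# Exact convergence orders of the primal-dual active set method for affine control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual active set method is studied for linear-quadratic elliptic control problems with pointwise constraints $Cu\le\psi$ and an arbitrary weight in the control cost. The active constraints are assumed to be linearly independent and their free boundaries to be transversal. A weight adapted to $C$ gives local R-order at least $2$. For other weights the order is governed by the points where free boundaries meet. In two space dimensions it is at least $\sqrt3$, and for Poisson and Stokes tracking problems this value is attained as soon as there is one oblique crossing. In three dimensions an explicit number $\gamma$ is attached to each triple point. If $\gamma<1$ at all of them, the order is at least $\sqrt2$. If $\gamma>1$ at one of them, a run started near the solution converges only if three components of every adjoint iterate are exact at that point. Examples are given in which the orders $\sqrt3$ and $\sqrt2$ are attained from every initial guess that does not yield the solution in one step.

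**Keywords:** optimal control, affine control constraints, semi-smooth Newton methods, order of convergence.

## 1. Introduction

The primal-dual active set strategy is a standard solver for optimal control problems with box constraints, see Bergounioux, Ito and Kunisch (1999). It is a semi-smooth Newton method and converges locally superlinearly in function space, Hintermüller, Ito and Kunisch (2002). Orders above one follow from bounds on the measure of the almost active sets, Ulbrich (2003), Hinze and Vierling (2012).

De Los Reyes and Kunisch (2009) extended the method to vector-valued controls subject to $Cu\le\psi$, with $C$ surjective. They used the control cost $|Cu|^2+|Pu|^2$, where $P$ projects onto $\ker C$, and concluded from experiments that such a weighting is essential for superlinear convergence. The issue can be avoided by differentiating the projection onto the admissible polyhedron, see Ulbrich (2011), Kunisch and Lu (2013) and, for a globalization, Wachsmuth (2025). This leads to a different algorithm, however. We keep the usual rule, which tests each constraint separately, and ask what order of convergence it has when the weight is not adapted to $C$.

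The answer depends on the space dimension. Suppose that $\nu\le3$ free boundaries meet transversally. An error $\varepsilon$ in the adjoint state causes wrong decisions on a set of measure about $\varepsilon^\nu$ around their intersection, and hence a new error of size $\varepsilon^{\nu+1}$. If the constraints are coupled, these decisions can persist for $r_\nu$ steps, where $r_1=1$, $r_2=2$, $r_3=4$. This suggests the orders
$$\theta_\nu=(\nu+1)^{1/r_\nu},\qquad\text{that is,}\qquad\theta_1=2,\quad\theta_2=\sqrt3,\quad\theta_3=\sqrt2 .$$
Under Assumptions 1–3 below (smoothing, linear independence and transversality) we prove the following.

- The method converges locally with R-order at least $\theta_\nu$, where $\nu$ is the largest multiplicity of an intersection at which the constraints are coupled. For $\nu=3$ an angle condition $\gamma<1$ is required. The matrix $C$ need not be surjective (Theorem 1).
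- In the plane, the order $\sqrt3$ is attained for every problem with an oblique crossing whose Hessian has an interpolation property, as it does for Poisson and Stokes tracking (Theorem 2).
- In dimension $n=1,2,3$ there are problems for which every run converges, and has order exactly $\theta_n$ unless its first iterate is the solution (Theorem 3).
- At a triple point with $\gamma>1$, convergence of a run started near the solution forces an exact pointwise identity in every step (Theorem 4).

To our knowledge these exact orders are new. The pointwise tools come from the theory of linear complementarity problems. There the method is known to terminate for positive definite matrices of order two, and to cycle for some of order three, see Ben Gharbia and Gilbert (2012) and Armijo, Bello-Cruz and Haeser (2023). We use the cube orientations of Stickney and Watson (1978) and Szabó and Welzl (2001). The step counts $1,2,4$ are familiar from policy iteration, Gerencsér et al. (2017). In finite dimensions these phenomena are invisible near the solution. In function space they recur at every scale around an intersection of free boundaries. Discretized problems and the borderline case $\gamma=1$ are not treated.

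The paper is organized as follows. Section 2 states the problem and the assumptions. Section 3 contains the algorithm and the basic error estimates. The orders $\theta_\nu$ are established in Section 4 and shown to be sharp in Section 5. Section 6 concerns the loss of convergence in three dimensions. Two proofs are deferred to the Appendix.

## 2. Optimal control problem

Let the control act on a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n\le3$, and let $U=L^2(\Omega,\mathbb R^m)$. We consider
$$\begin{cases}\min\ J(y)+\frac\alpha2\int_\Omega u^TWu\,dx\\ \text{subject to}\quad e(y,u)=f,\qquad Cu\le\psi\ \text{ a.e.},\end{cases}\tag{1}$$
where $\alpha>0$, $C\in\mathbb R^{l\times m}$, and $W$ is a symmetric positive definite matrix. The functional $J$ is convex and quadratic, and the state equation is linear and well posed.

We eliminate the state, divide the cost by $\alpha$, and take $W^{1/2}u$ as the new control. Writing $C$ again for $CW^{-1/2}$, we arrive at
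$$\min\ \tfrac12(u,u+Ku)_U+(g,u)_U\quad\text{subject to}\quad Cu\le\psi,\tag{2}$$
with $K$ self-adjoint and positive semi-definite. In terms of the adjoint state $p$ we have $Ku+g=\alpha^{-1}W^{-1/2}e_u^*p$. We set $D=CC^T$, which is $CW^{-1}C^T$ in the original data. For surjective $C$, the weight $W=C^TC+P$ of De Los Reyes and Kunisch (2009) gives $D=I$.

**ASSUMPTION 1** *The operator $K$ is bounded from $L^1$ to $C^{0,\beta}(\bar\Omega)$ for some $\beta>0$, and from $L^2$ to $C^1(\bar\Omega)$. The functions $g$ and $\psi$ belong to $C^1(\bar\Omega)$.*

**EXAMPLE 1** Let $\tilde\Omega\supset\Omega$ be a smooth bounded domain, and let $\mathcal S$ be the solution operator of the vector Poisson equation or of the Stokes equations in $\tilde\Omega$, with homogeneous Dirichlet conditions. Let $y=\mathcal Su$, with $u$ extended by zero, and
$$J(y)=\tfrac12\int_{\tilde\Omega}(y-y_d)^TQ(y-y_d)\,dx,$$
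where $y_d\in H^1$ and $Q$ is a constant positive semi-definite matrix. The operator $\mathcal S$ maps $H^s$ to $H^{s+2}$ for $s=0,1,2$, and by duality $L^1$ to $L^2$. Since $H^2\subset C^{0,1/2}$ and $H^3\subset C^1$, Assumption 1 holds.

**ASSUMPTION 2** *For each $x\in\bar\Omega$ the polyhedron $\{v:Cv\le\psi(x)\}$ is nonempty, and at each of its points the active rows of $C$ are linearly independent.*

The solution $u^*$ of (2) is the pointwise projection of $-(Ku^*+g)$ onto these polyhedra. Let $\lambda^*(x)$ be the unique multiplier of this projection, and put
$$z^*=\lambda^*+Cu^*-\psi,\qquad q^*=-C(Ku^*+g)-\psi .$$
Then $q^*\in C^1(\bar\Omega)$, and $z^*(x)$ is the unique solution of
$$D\max(z,0)+\min(z,0)=q^*(x).\tag{3}$$
We write $A^*(x)=\{i:z_i^*(x)>0\}$ and call $\{z_i^*=0\}$ the $i$-th *free boundary*.

For an index set $A$ let $E_A$ be the coordinate projection onto $A$, and let
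$$M_A=M_A(D)=DE_A+I-E_A .$$
This matrix is invertible if the rows $C_i$, $i\in A$, are independent. Hence $z^*=M_{A^*}^{-1}q^*$ is bounded, and by uniqueness in (3) it is continuous.

For $x_0\in\bar\Omega$ let $F=A^*(x_0)$ and $N=N(x_0)=\{i:z_i^*(x_0)=0\}$, and define
$$S=S(x_0)=D_{NN}-D_{NF}D_{FF}^{-1}D_{FN},\qquad Tq=q_N-D_{NF}D_{FF}^{-1}q_F .$$
By Assumption 2, $S$ is positive definite and $TC$ is surjective. Block elimination gives
$$(M_{F\cup B}^{-1}\,q)_N=z_B(Tq)\quad\text{for }B\subset N,\qquad\text{where}\quad z_B(q):=M_B(S)^{-1}q.\tag{4}$$
We call $x_0$ a *crossing* if $|N|=2$ and a *triple point* if $|N|=3$. A crossing is *oblique* if $S$ is not diagonal. For $l=2$ and $W=I$ this means that the two rows of $C$ are not orthogonal.

**ASSUMPTION 3** *For each $x_0\in\bar\Omega$ the derivative of $\phi=Tq^*$ at $x_0$ has rank $|N(x_0)|$. No point with $|N(x_0)|=n$ lies on $\partial\Omega$.*

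This transversality condition is generic in the following sense. The proof is given in the Appendix.

**PROPOSITION 1** *Let Assumption 1 hold and let $C$ be surjective. Then $\psi\mapsto q^*$ is a homeomorphism of $C^1(\bar\Omega,\mathbb R^l)$, and Assumption 3 holds for an open dense set of bounds $\psi$.*

Assumptions 1–3 are in force from now on. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $x$, on the iteration index or on the initial guess.

By compactness we can cover $\bar\Omega$ by finitely many *charts* $V$, each the intersection of $\bar\Omega$ with a small ball about some $x_0$, and find $\delta_0>0$ such that on every chart
$$z_i^*\ge\delta_0\ \text{ for } i\in F,\qquad z_i^*\le-\delta_0\ \text{ for } i\notin F\cup N.$$
Here $F,N,S,T,\phi$ are those of the centre $x_0$. We take the balls so small that $\phi$ is part of a $C^1$ coordinate system near their closures. Then
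$$\operatorname{meas}\{x\in V:|L\phi(x)|\le t\}\lesssim t^j\tag{5}$$
for each fixed linear map $L$ of rank $j$. By (4), $z_N^*(x)$ is one of the vectors $z_B(\phi(x))$. Therefore, for every index set $N'$,
$$\operatorname{meas}\{x\in\Omega:|z_i^*(x)|\le t\ \text{ for all } i\in N'\}\lesssim t^{|N'|}.\tag{6}$$
If $|N|=n$, we take $V\subset\Omega$, and $\phi$ is a bi-Lipschitz map of $V$ onto a neighbourhood of $\phi(x_0)=0$. In particular, there are finitely many points with $|N|=n$, and each is the centre of a chart.

## 3. Semi-smooth Newton method

The semi-smooth Newton method for the system
$$u+Ku+g+C^T\lambda=0,\qquad\lambda=\max(0,\lambda+Cu-\psi)$$
takes the following form.

**ALGORITHM 1 (PRIMAL-DUAL ACTIVE SET METHOD)**

1. Choose $z_0\in L^\infty(\Omega,\mathbb R^l)$ and set $k=0$.
2. Set $A_k(x)=\{i:z_{k,i}(x)>0\}$.
3. Solve $u+Ku+g+C^T\lambda=0$, with $(Cu-\psi)_i(x)=0$ for $i\in A_k(x)$ and $\lambda_i(x)=0$ for $i\notin A_k(x)$. Call the solution $(u_{k+1},\lambda_{k+1})$.
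4. Set $z_{k+1}=\lambda_{k+1}+Cu_{k+1}-\psi$, increase $k$ and go to 2.

For $D=I$ this is Algorithm 2 of De Los Reyes and Kunisch (2009). For $W=I$ the active set rule is their step 2′.

We measure the misclassification by the vector $\omega_k(x)\ge0$ whose entries are $|z_i^*(x)|$ for $i\in A_k(x)\triangle A^*(x)$ and $0$ otherwise. Componentwise, $\omega_k\le|z_k-z^*|$. Further, let
$$\sigma_k=|\omega_k|_{L^1},\qquad h_k=K(u_k-u^*),\qquad\varepsilon_k=|h_k|_{L^\infty}.$$
By (6), for every measurable $E\subset\Omega$,
$$|\omega_k|\le t\ \text{ on }E\quad\Longrightarrow\quad\int_E|\omega_k|\lesssim t^2.\tag{7}$$

**LEMMA 1** *Suppose that the rows $C_i$, $i\in A_k(x)\cup A^*(x)$, are independent for a.e. $x$. Then step 3 has a unique solution. With $d_k=C^TM_{A_k}^{-T}\omega_k$ we have, pointwise,*
$$M_{A_k}z_{k+1}=q^*-Ch_{k+1},\qquad|d_k|\asymp|\omega_k|,\tag{8}$$
$$|z_{k+1}-z^*|+|u_{k+1}-u^*|\lesssim|\omega_k|+\varepsilon_{k+1}.\tag{9}$$
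*Moreover,*
$$\varepsilon_{k+1}\le|K|_{\mathcal L(L^1,L^\infty)}|d_k|_{L^1},\qquad|u_{k+1}-u^*|_{L^1}\asymp\sigma_k,\qquad|h_{k+1}|_{C^{0,\beta}}\lesssim\sigma_k,\tag{10}$$
$$(d_k,h_{k+1})_U\gtrsim(d_k,Kd_k)_U.\tag{11}$$

*Proof.* Step 3 is the optimality system of a strongly convex problem with surjective equality constraints, so it is uniquely solvable. Write $A=A_k(x)$. Then $\lambda_{k+1}=E_Az_{k+1}$ and $Cu_{k+1}-\psi=(I-E_A)z_{k+1}$. Multiplying the equation in step 3 by $C$ gives the identity in (8).

Let $\mu=\lambda^*-E_AM_A^{-1}q^*$. For $i\notin A$ we have $\mu_i=\lambda_i^*=\omega_{k,i}$. For $i\in A$, (3) gives $(D\mu)_i=-\min(z_i^*,0)=\omega_{k,i}$. Thus $M_A^T\mu=\omega_k$ and $d_k=C^T\mu$. Since $\mu$ is supported in $A\cup A^*$, it follows that $|d_k|\asymp|\omega_k|$.

Subtracting the equations for $u_{k+1}$ and $u^*$ yields
$$u_{k+1}-u^*=d_k-\Pi_kh_{k+1},\tag{12}$$
where $\Pi_k=I-C^TE_AM_A^{-1}C$ is pointwise an orthogonal projection. Also,
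$$M_A(z_{k+1}-z^*)=(D-I)(E_{A^*}-E_A)z^*-Ch_{k+1}.$$
These two identities prove (9).

From (12) we obtain
$$h_{k+1}=K^{1/2}(I+K^{1/2}\Pi_kK^{1/2})^{-1}K^{1/2}d_k .$$
The inverse in the middle lies between $(1+|K|_{\mathcal L(U)})^{-1}I$ and $I$. This gives (11), and also
$$|(h_{k+1},w)_U|\le|K^{1/2}d_k|_U|K^{1/2}w|_U\le|K|_{\mathcal L(L^1,L^\infty)}|d_k|_{L^1}|w|_{L^1}$$
for all $w\in U$, which is the first estimate in (10). The other two follow from (12) and Assumption 1. ■

If $|\omega_k|_{L^\infty}<\delta_0$, then on each chart $A_k=F\cup B_k$ with $B_k(x)\subset N$, and Lemma 1 applies. The next lemma shows that this situation persists for every weight, whether or not the method converges.

**LEMMA 2** *There is $\delta_1>0$ such that, if $|z_0-z^*|_{L^\infty}\le\delta$ with $0<\delta\le\delta_1$, then Algorithm 1 is well defined and, for all $k\ge0$,*
$$|\omega_k|_{L^\infty}<\delta_0,\qquad|\omega_k|_{L^\infty}+|u_{k+1}-u^*|_{L^\infty}\lesssim\delta,\qquad\varepsilon_{k+1}\lesssim\delta^2.$$

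*Proof.* By (9) there is $\Lambda>1$ such that
$$|z_{k+1}-z^*|\le\Lambda\max(\omega_{k,1},\dots,\omega_{k,l},\varepsilon_{k+1}).$$
For each $x$ choose $\tau(x)\in\{\delta,\Lambda\delta,\dots,\Lambda^l\delta\}$ such that none of the $l$ numbers $|z_i^*(x)|$ lies in $(\tau(x),\Lambda\tau(x)]$. We claim that all entries of $\omega_k(x)$ are at most $\tau(x)$.

This is true for $k=0$. If it is true for $k$ and $\delta_1$ is small, then Lemma 1 applies, and (7) and (10) give $\varepsilon_{k+1}\lesssim\delta^2$. In particular $\varepsilon_{k+1}\le\delta$, so the entries of $\omega_{k+1}(x)$ are at most $\Lambda\tau(x)$. Each of them is $0$ or one of the numbers $|z_i^*(x)|$, and is therefore at most $\tau(x)$. This proves the claim, and the assertions follow with (9). ■

Set $\Phi_q(B)=\{i\in N:z_B(q)_i>0\}$. By (4) and (8), the algorithm reads on each chart
$$B_k(x)=\Phi_{\phi(x)+\xi_k(x)}\big(B_{k-1}(x)\big),\qquad\xi_k=-TCh_k,\quad k\ge1.\tag{13}$$

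## 4. Order of convergence

We first study (13) at a single point. Let $S$ be any symmetric positive definite matrix of order $\nu=|N|\le3$. The equation $S\max(z,0)+\min(z,0)=q$ has a unique solution $Z(q)$, and $Z$ is a piecewise linear homeomorphism. On a chart, $z_N^*=Z(\phi)$.

A set $B$ *fits* a vector $z$ if $z_i\ge0$ for $i\in B$ and $z_i\le0$ for $i\notin B$. It is *optimal* for $q$ if it fits $Z(q)$, or equivalently $z_B(q)$. In that case $z_B(q)=Z(q)$. A *path* for $q$ is a sequence of sets in which $B_{s+1}$ fits $z_{B_s}(q)$. Ties may thus be broken arbitrarily. A path that has become optimal stays optimal.

Replacing $S$ and $q$ by $\Theta S\Theta$ and $\Theta q$, with $\Theta$ positive diagonal, changes no signs. Hence only the numbers $s_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$ matter. For $\nu=3$ we define
$$\gamma(S)=\max\big\{s_{ik}^2+s_{jk}^2-s_{12}s_{13}s_{23}\ :\ \{i,j,k\}=\{1,2,3\},\ s_{ik}s_{jk}<0\big\}.$$
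We put $\gamma(S)=0$ if this set is empty or if $\nu\le2$. Recall that $r_1=1$, $r_2=2$, $r_3=4$. The next lemma is proved in the Appendix.

**LEMMA 3**

*a) Let $\gamma(S)<1$, and let $Z(q)$ have exactly $j<\nu$ zero entries. Then every path for $q$ is optimal after $r_\nu-j$ steps.*

*b) Let $\gamma(S)>1$. Then there are a set $B^\circ\subset N$ and a nonempty open cone $\mathcal C_+$ with the following properties. For $q\in\mathcal C:=\mathcal C_+\cup(-\mathcal C_+)$ no entry of $Z(q)$ vanishes. The optimal set is $B^\circ$ on $\mathcal C_+$ and $N\setminus B^\circ$ on $-\mathcal C_+$. For $q\in\mathcal C$, the map $\Phi_q$ sends the family $\mathcal B$ of the other six subsets of $N$ into itself.*

The gain of $j$ steps in part a) is important. It implies that old perturbations matter only close to intersections of high multiplicity.

**LEMMA 4** *Let $\gamma(S)<1$ and $B^*=\{i:Z(q)_i>0\}$. Suppose that $B_s=\Phi_{q+\xi_s}(B_{s-1})$ for $k-r_\nu<s\le k$, and put*
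$$\eta_j=\max\{|\xi_s|:k-r_j<s\le k\},\qquad j=1,\dots,\nu.$$
*If $B_k$ is not optimal for $q$, then there is a nonempty set $N'\supset B_k\triangle B^*$ such that*
$$|Z(q)_i|\le c\,\eta_{|N'|}\quad\text{for all } i\in N',$$
*where $c$ depends only on $S$.*

*Proof.* We use induction on $\nu$. Since $B_k$ is not optimal, $q\ne0$, and Lemma 3a) shows that $\eta_\nu>0$. Let $\Lambda>1$ be a constant to be fixed. Choose $\tau\in[\eta_\nu,\Lambda^\nu\eta_\nu]$ such that no $|Z(q)_i|$ lies in $(\tau,\Lambda\tau]$. Let $N'=\{i:|Z(q)_i|\le\tau\}$ and $j=|N'|$. If $j=\nu$ we are done, so let $j<\nu$.

Consider the following conditions on a vector $q'$:

- $B_{k-r_\nu},\dots,B_k$ is a path for $q'$;
- $B^*$ fits $z_{B^*}(q')$;
- $z_{B^*}(q')$ vanishes on $N'$.

They form one of finitely many homogeneous systems of linear inequalities, and $q$ violates this system by at most a constant times $\tau$. By the error bound of Hoffman (1952), the distance to the solution set of a consistent linear system is bounded by a constant times the violation. Hence there is a solution $q'$ with $|Z(q')-Z(q)|\le c'\tau$, where $c'$ depends only on $S$. Fix $\Lambda>c'$. Then $Z(q')$ vanishes exactly on $N'$ and has the signs of $Z(q)$ elsewhere.

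By Lemma 3a), the sets $B_{k-j},\dots,B_k$ are optimal for $q'$. They therefore agree with $B^*$ outside $N'$. The case $j=0$ is impossible, because $B_k\ne B^*$. For $j\in\{1,2\}$ we have $j=r_j$. Apply the elimination formula (4) with $S$, $B^*\setminus N'$ and $N'$ in place of $D$, $F$ and $N$. It shows that the sets $B_s\cap N'$ satisfy the hypotheses of the lemma for a Schur complement of order $j$, with solution $Z(q)_{N'}$ and perturbations of size $\lesssim|\xi_s|$. The induction hypothesis completes the proof. ■

The R-order of a null sequence $t_k\ge0$ is the supremum of all $\theta>1$ with $\limsup t_k^{1/\theta^k}<1$, see Ortega and Rheinboldt (1970). We bound the errors from above in $L^\infty$ and from below in $L^1$. All statements on orders therefore hold in every $L^p$.

**THEOREM 1** *Let Assumptions 1–3 hold, and let $\gamma(S(x))<1$ at all triple points. Let $\nu$ be the largest order of a non-diagonal matrix $S(x)$, $x\in\bar\Omega$, with $\nu=1$ if there is none. If $|z_0-z^*|_{L^\infty}$ is sufficiently small, then $(u_k,z_k)\to(u^*,z^*)$ in $L^\infty$ with R-order at least $\theta_\nu$.*

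*In particular, the order is at least $2$ if $D$ is diagonal. If $n\le2$ or $m\le2$, it is at least $\sqrt3$ for every weight.*

*Proof.* Let $a_k=\sup_{j\ge k}\varepsilon_j$. By Lemma 2 we can make $a_1$ as small as we wish. Let $k\ge4$.

On a chart with diagonal $S$, the entry $z_B(q)_i$ has the sign of $q_i$. Hence (13) gives $|\omega_k|\lesssim a_k$ there, and by (7) the chart contributes $\lesssim a_k^2$ to $\sigma_k$.

On the other charts we apply Lemma 4. Wherever $\omega_k(x)\ne0$, there are $j\le\nu$ indices which contain the support of $\omega_k(x)$ and for which $|z_i^*(x)|\lesssim a_{k+1-r_j}$. By (6),
$$|\omega_k|_{L^\infty}\lesssim a_{k-3},\qquad\sigma_k\lesssim\sum_{j=1}^\nu a_{k+1-r_j}^{\,j+1}.$$
Since $a_k$ is non-increasing, (10) yields a constant $c\ge1$ such that $b_k=ca_k$ satisfies
$$b_{k+1}\le\max_{1\le j\le\nu}b_{k+1-r_j}^{\,j+1},\qquad k\ge4.$$
We may assume that $b_1\le\frac12$. As $\theta_\nu^{r_j}\le j+1$ for $j\le\nu$, induction gives $b_k\le2^{-\theta_\nu^{k-4}}$ for all $k\ge1$. The assertion follows from (9). ■

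## 5. Sharpness of the orders

### 5.1. Oblique crossings in the plane

In two dimensions a single oblique crossing lowers the order to $\sqrt3$. This holds for every $\alpha$, however close the two constraints are to being orthogonal.

**THEOREM 2** *Let $n=2$, let Assumptions 1–3 hold, and suppose that the set $\{x_a\}$ of oblique crossings is nonempty. Assume that*
$$\text{for any vectors } b_a\in\mathbb R^m\text{ there is } w\in U\text{ with }(Kw)(x_a)=b_a\text{ for all }a.\tag{H}$$
*Then every $L^\infty$-neighbourhood of $z^*$ contains a nonempty open set of initial guesses for which $u_k\to u^*$ and*
$$|u_{k+2}-u^*|_{L^1}\asymp|u_k-u^*|_{L^1}^3,\qquad k\ge1.$$
*For these initial guesses the R-order is exactly $\sqrt3$.*

Hypothesis (H) holds in Example 1 with $Q=I$. Indeed, $\mathcal S^2\Delta^2\varphi$ is a fixed positive multiple of $\varphi$ for every solenoidal $\varphi\in C_c^\infty(\Omega)$ in the Stokes case, and for every $\varphi\in C_c^\infty(\Omega)$ in the Poisson case. Such fields take arbitrary values at finitely many points.

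*Proof.* We stay in the neighbourhood provided by Lemma 2. In the chart of $x_a$ we write $N=\{1,2\}$ and scale $S$ to have unit diagonal and off-diagonal entry $s$, $0<|s|<1$. For $\{i,j\}=N$, the entry $z_B(q)_i$ is a positive multiple of
$$q_i\ \text{ if } j\notin B,\qquad q_i-sq_j\ \text{ if } j\in B.\tag{14}$$
Let $v=(s/2,1)$. By (14), $z_B(v)_2>0$ for all $B$, whereas $z_B(v)_1$ has opposite signs for $2\in B$ and for $2\notin B$. Hence there is $\kappa\in(0,1)$ with the following property.

(∗) Let $\tau\ne0$, let $q$ and $q'$ lie within $\kappa|\tau|$ of $\tau v$, and let $B^*$ be optimal for $q$. Then both entries of $Z(q)$ have modulus $\asymp|\tau|$, and $2\in B^*$ exactly if $\tau>0$. If $B$ differs from $B^*$ in the index 2, then $\Phi_{q'}(B)$ differs from $B^*$ in the index 1.

Let $\Omega_\rho$ be the union of the discs of radius $\rho$ about the points $x_a$. We call $k$ *concentrated* if $\int_{\Omega\setminus\Omega_\rho}|\omega_k|\le\rho\sigma_k$. The proof has four steps.

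*Step 1: For a suitable fixed $\rho$, every concentrated $k$ satisfies $\max_a|\xi_{k+1}(x_a)|\asymp\sigma_k$.* The upper bound follows from (10). By (4), on each chart,
$$d_k\cdot b=(\omega_k)_N\cdot z_{B_k}(TCb)\quad\text{for all } b\in\mathbb R^m.\tag{15}$$
Choose $b_a$ with $TCb_a=(1,1)$, and take $w$ from (H). By (14) all vectors $z_B(TCb_a)$ are strictly positive. For small $\rho$ we thus have $d_k\cdot Kw\gtrsim|\omega_k|$ on $\Omega_\rho$, and so $(d_k,Kw)_U\gtrsim\sigma_k$ for concentrated $k$. From (11) and the Cauchy–Schwarz inequality we get
$$(d_k,h_{k+1})_U\gtrsim\frac{(d_k,Kw)_U^2}{(w,Kw)_U}\gtrsim\sigma_k^2 .$$
On the other hand, (15) and (10) imply
$$(d_k,h_{k+1})_U\lesssim\sigma_k\max_a|\xi_{k+1}(x_a)|+(\rho^\beta+\rho)\sigma_k^2 .$$
The constants do not depend on $\rho$. The claim follows on fixing $\rho$ small.

*Step 2: If $k$ is concentrated, $\sigma_k>0$ is small and $\sigma_{k+1}\le\sigma_k^{5/3}$, then $\sigma_{k+2}\asymp\sigma_k^3$ and $k+2$ is concentrated.* Take a crossing $x_a$ at which the maximum in Step 1 is attained. Number the indices so that $t=\xi_{k+1}(x_a)_2$ is the entry of larger modulus. Then $|t|\asymp\sigma_k$. By (14) there is a fixed $\kappa'>0$ such that $z_B(q)_2$ has the sign of $t$, for all $B$, whenever $|q-\xi_{k+1}(x_a)|\le\kappa'|t|$. Put
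$$\tau=-\kappa't/4,\qquad E=\{x\in V:|\phi(x)-\tau v|<\kappa|\tau|/2\}.$$
The set $E$ has measure $\asymp t^2$. On $E$ we have
$$|\phi|\le\kappa'|t|/2,\qquad|\xi_{k+1}-\xi_{k+1}(x_a)|\lesssim|t|^{1+\beta},\qquad|\xi_{k+2}|\lesssim|t|^{5/3}.$$
By (13), $B_{k+1}$ is wrong in the index 2 on $E$, whatever $B_k$ is. By (∗), $B_{k+2}$ is then wrong in the index 1. Thus $\sigma_{k+2}\gtrsim\sigma_k^3$.

For the upper bound we apply Lemma 4 as in the proof of Theorem 1, now with $\eta_1\lesssim\sigma_{k+1}$ and $\eta_2\lesssim\sigma_k$. The charts with diagonal $S$ and the points with $|N'|=1$ contribute $\lesssim\sigma_{k+1}^2\le\sigma_k^{10/3}$ to $\sigma_{k+2}$. The points with $|N'|=2$ contribute $\lesssim\sigma_k^3$. They lie within a distance $\lesssim\sigma_k$ of some $x_a$, and hence in $\Omega_\rho$. Both claims follow.

*Step 3: Initial guesses.* In the chart of one oblique crossing define, for small $t>0$,
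$$E_0=\{|\phi-t(1,1)|<\kappa''t\},\qquad E_1=\{|\phi-t^{\sqrt3}v|<\kappa t^{\sqrt3}/2\}.$$
Here $\kappa''$ is so small that all $z_B(q)$ are strictly positive for $|q-(1,1)|\le2\kappa''$. Reverse the sign of $z_2^*$ on $E_0\cup E_1$, add any function of $L^\infty$-norm less than $t^3$, and call the result $z_0$. These initial guesses form an open ball, and $|z_0-z^*|_{L^\infty}\lesssim t$.

We have $\sigma_0\asymp t^3$, and so $\varepsilon_1\lesssim t^3$. Outside $E_0\cup E_1$, (9) gives $|\omega_0|+|\omega_1|\lesssim t^3$. By (7) this region contributes $\lesssim t^6$ to $\sigma_0$ and $\sigma_1$. On $E_0$ we have $\omega_1=0$, and on $E_1$ property (∗) gives $|\omega_1|\asymp t^{\sqrt3}$. Since $3\sqrt3<6$, the indices $0$ and $1$ are concentrated and $\sigma_1\asymp\sigma_0^{\sqrt3}$.

*Step 4: Induction.* Suppose that $0,\dots,k+1$ are concentrated and that $\sigma_{j+2}\asymp\sigma_j^3$ for $j<k$, with the constants of Step 2. Summing a geometric series we find
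$$\big|3^{-j/2}\log\sigma_j-\log\sigma_0\big|\le c,\qquad j\le k+1,\tag{16}$$
with $c$ independent of $k$ and $t$. If $t$ is small, uniformly in $k$, it follows that $\sigma_k$ is small and $\sigma_{k+1}\le\sigma_k^{5/3}$, because $5/3<\sqrt3$. Step 2 continues the induction. The theorem now follows from (10), (16) and Theorem 1. ■

### 5.2. Problems with the same order from every initial guess

We next show that $\sqrt2$ is sharp as well, and that the reduced orders do not depend on special initial guesses. Let $m=l=n$ and $W=I$. Take the Poisson equation in Example 1, with $\bar\Omega\subset\tilde\Omega$, with $Q=bb^T$, and with the following data:
$$n=1:\ \ C=1,\ b=1;\qquad n=2:\ \ C=\begin{pmatrix}1&0\\1&1\end{pmatrix},\ b=\begin{pmatrix}2\\1\end{pmatrix};$$
$$n=3:\ \ C=\begin{pmatrix}2&1&0\\2&-1&1\\1&0&0\end{pmatrix},\ b=\begin{pmatrix}11\\1\\2\end{pmatrix},\quad\text{so that}\quad D=\begin{pmatrix}5&3&2\\3&6&2\\2&2&1\end{pmatrix}.$$
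The matrix for $n=2$ is that of the first experiment in De Los Reyes and Kunisch (2009).

**THEOREM 3** *For these data there is $\alpha_0$ with the following property. Let $\alpha\ge\alpha_0$, and let $\psi\in C^1(\bar\Omega,\mathbb R^n)$ be such that Assumption 3 holds and $z^*(x_0)=0$ for some $x_0\in\Omega$. Then Algorithm 1 converges from every initial guess. Unless $u_1=u^*$, its R-order is exactly $2$ for $n=1$, exactly $\sqrt3$ for $n=2$, and exactly $\sqrt2$ for $n=3$.*

By Proposition 1 the admissible $\psi$ include a nonempty open set, namely those for which $q^*$ is $C^1$-close to $x\mapsto x-x_0$.

*Proof.* Since $C$ is invertible, Lemma 1 always applies. Moreover, (13) holds on all of $\Omega$ with $S=D$, $T=I$ and $\phi=q^*$.

*Step 1: Convergence.* The entries of $D$ are positive, so $\gamma(D)=0$. For $k\ge4$, Lemma 4 and (10) give
$$\varepsilon_{k+1}\le c\alpha^{-1}|\omega_k|_{L^\infty}\le c'\alpha^{-1}\max(\varepsilon_{k-3},\dots,\varepsilon_k),$$
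with $c,c'$ independent of $\alpha$ and $\psi$. For $\alpha>c'$ we obtain $\varepsilon_k\to0$, and $z_k\to z^*$ in $L^\infty$ by (9). By Theorem 1 the order is at least $\theta_n$.

*Step 2: A sign property.* For $n=1,2,3$ the vector $\chi=Cb$ equals $1$, $(2,3)$ and $(23,23,11)$, and $D^{-1}\chi$ equals $1$, $(1,1)$ and $(3,2,1)$, respectively. Also, $D_{jj}\chi_i>D_{ij}\chi_j$ for $i\ne j$. These inequalities say that $z_B(\chi)$ is strictly positive for every $B$.

The kernel $\mathcal G$ of the squared scalar Poisson solution operator is continuous and positive on $\bar\Omega\times\bar\Omega$. Thus, componentwise,
$$z_B\big(CKd_k(x)\big)=\alpha^{-1}z_B(\chi)\int_\Omega\mathcal G(x,x')\,z_{A_k(x')}(\chi)\cdot\omega_k(x')\,dx'\ \ge\ c\,\alpha^{-1}\sigma_k .$$
By (12) and (10),
$$|h_{k+1}-Kd_k|_{L^\infty}=|K\Pi_kh_{k+1}|_{L^\infty}\le c'\alpha^{-2}\sigma_k.$$
Again $c,c'>0$ do not depend on $\alpha$ or $\psi$. For fixed, sufficiently large $\alpha$ we conclude that
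$$z_B(\xi_{k+1}(x))_i\le-c''\sigma_k\quad\text{for all }B,\ i,\ x,\ k,\tag{17}$$
with $c''>0$.

*Step 3: A slow path.* Let $\hat q=1$, $(2,1)$ and $(8,1,3)$ for $n=1,2,3$. Starting from $\emptyset$, the map $\Phi_{\hat q}$ needs exactly $r_n$ steps to reach the optimal set, and no ties occur. For $n=1$ this is clear. For $n=2$ the sets are $\emptyset,\{1,2\},\{1\}$. For $n=3$ they are as follows.

| $B$ | $\emptyset$ | $\{1,2,3\}$ | $\{3\}$ | $\{1,3\}$ | $\{1\}$ |
|---|---|---|---|---|---|
| $z_B(\hat q)$ | $(8,1,3)$ | $(-1,-3,11)$ | $(2,-5,3)$ | $(2,-3,-1)$ | $\frac15(8,-19,-1)$ |

*Step 4: Lower bound for the error.* We claim that there are $c_1,t_0\in(0,1)$ such that, whenever $0<t\le t_0$ and $\sigma_k\ge t$,
$$\sigma_{k+j}\ge c_1t\ \text{ for some }1\le j<r_n,\qquad\text{or}\qquad\sigma_{k+r_n}\ge c_1t^{n+1}.\tag{18}$$
For a small fixed $\tau>0$ let $E=\{x:|q^*(x)-\tau t\hat q|<\tau^2t\}$. Since $q^*$ is a local diffeomorphism at its zero $x_0$, the measure of $E$ is $\gtrsim t^n$. By (17), $A_{k+1}=\emptyset$ on $E$.

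If the first alternative in (18) fails and $c_1$ is small, then $|\xi_{k+j+1}|\le\tau^2t$ for $1\le j<r_n$. On $E$ the sets $A_{k+1},\dots,A_{k+r_n}$ then follow the path of Step 3, and the last of them is not optimal. Hence $|\omega_{k+r_n}|\gtrsim t$ on $E$. After decreasing $c_1$ we obtain (18).

If $u_1\ne u^*$, then $\sigma_0>0$. We apply (18) repeatedly, starting with $t=\min(\sigma_0,t_0)$ and using each lower bound as the next $t$. An application that advances the index by $j$ multiplies
$$\log(1/t)+\frac{\log(1/c_1)}{\theta_n-1}$$
by at most $\theta_n^j$. Consequently $\sigma_k\ge\exp(-c\,\theta_n^k)$ for infinitely many $k$, with $c$ depending on $\sigma_0$. By (10) the order is at most $\theta_n$. ■

**REMARK 1** The loss of order is caused by the active set rule. Let $C$ be surjective, and suppose that $A_k(x)$ is instead read off from the exact solution of (3) with right-hand side $q^*-Ch_k=-C(Ku_k+g)-\psi$, as in methods based on the projection. Then $|\omega_k|\lesssim\varepsilon_k$, and (7) and (10) give $\varepsilon_{k+1}\lesssim\varepsilon_k^2$ for every weight.

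## 6. Loss of convergence in three dimensions

By Lemma 2, iterates that start near the solution stay near it. If $\gamma>1$ at a triple point, however, they can reach it only through an infinite sequence of exact coincidences.

**THEOREM 4** *Let $n=3$, let Assumptions 1–3 hold, and let $x_0$ be a triple point with $\gamma(S(x_0))>1$.*

*a) There is $\delta>0$ with the following property. If $|z_0-z^*|_{L^\infty}\le\delta$ and $u_k\to u^*$ in $L^1$, then*
$$TCh_k(x_0)=0\quad\text{for every }k\ge1.$$
*For $m=3$ this means that $(e_u^*p_k)(x_0)=(e_u^*p^*)(x_0)$ for every $k\ge1$, where $p_k$ is the adjoint state of $u_k$.*

*b) Let $\zeta\in C(\bar\Omega,\mathbb R^l)$ with $\zeta_N(x_0)\ne0$. There is $c_\zeta>0$ such that, for all sufficiently small $t>0$, the run started at $z_0=z^*+t\zeta$ satisfies $|u_k-u^*|_{L^1}\ge c_\zeta t^4$ for all $k\ge1$.*

*Proof.* We use $B^\circ$, $\mathcal C$ and $\mathcal B$ from Lemma 3b). Let $\Sigma$ be the diagonal matrix with entries $1$ on $B^\circ$ and $-1$ elsewhere. Call a vector $z$ *mixed* if $\Sigma z$ has a positive and a negative entry. In that case $\{i:z_i>0\}\in\mathcal B$. Let $\mathcal O$ be the open cone of all $q$ for which $z_B(q)$ is mixed for every $B$.

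*Step 1: For each $\xi\ne0$ there is $q\in\mathcal C$ with $q+\xi\in\mathcal O$.* Since $\Sigma S\Sigma$ is positive definite, there is a vector $\pi>0$ with $\Sigma S\Sigma\pi>0$. To find it, minimize $\frac12\pi^T\Sigma S\Sigma\pi-\sum_i\pi_i$ over $\pi\ge0$ and perturb the minimizer.

With $\chi=\Sigma\pi$, all vectors $\Sigma M_B(S)^T\chi$ are strictly positive, and
$$\chi\cdot q=\big(\Sigma M_B(S)^T\chi\big)\cdot\Sigma z_B(q).$$
Hence $\mathcal O$ contains every nonzero vector orthogonal to $\chi$. Choose $q\in\mathcal C$ that is neither orthogonal to $\chi$ nor parallel to $\xi$. If $\chi\cdot\xi\ne0$, multiply $q$ by a nonzero real number so that $\chi\cdot(q+\xi)=0$. If $\chi\cdot\xi=0$, then $\xi\in\mathcal O$ and a small multiple of $q$ will do.

By compactness there is $\tau\in(0,1)$ with the following property. For each unit vector $\xi$ one can choose $q$ with $|q|\le1/\tau$ such that the balls of radius $3\tau$ about $q$ and $q+\xi$ lie in $\mathcal C$ and $\mathcal O$, respectively.

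*Step 2: A convergent run converges fast.* Assume the hypotheses of a), with $\delta\le\delta_1$, and let $a_k=\sup_{j\ge k}\varepsilon_j$. Fix $k\ge1$ and any chart, and choose $c$ with $|z_B(\xi_j)|\le c\,\varepsilon_j$ for all $B$ and $j$. Let $V_k$ be the set of points of the chart at which some entry of some $z_B(\phi(x))$ has modulus at most $ca_k$. By (5) its measure is $\lesssim a_k$.

Outside $V_k$ we have $B_j=\Phi_{\phi(x)}(B_{j-1})$ for all $j\ge k$. There are at most eight sets, so either $B_j(x)$ is optimal for all $j\ge k+6$, or it is optimal for no $j\ge k$. In the second case $|\omega_j(x)|$ stays away from zero. Since $\sigma_j\to0$, this happens only on a null set. By Lemma 2 it follows that $\sigma_j\lesssim\delta a_k$ for $j\ge k+6$, and hence $a_{k+7}\lesssim\delta a_k$. For small $\delta$ we obtain $\tau^{-k}\varepsilon_k\to0$.

*Step 3: Proof of a).* Suppose that $\xi_j(x_0)\ne0$ for some $j\ge1$. By Step 2 the sequence $\tau^{-j}|\xi_j(x_0)|$ attains a positive maximum at some $k\ge1$. With $t=|\xi_k(x_0)|\lesssim\delta^2$ we then have
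$$|\xi_j(x_0)|\le\tau t\quad\text{for all } j>k.$$
Take $q$ from Step 1 for the unit vector $\xi_k(x_0)/t$. In the chart of $x_0$ let
$$E=\{x\in V:|\phi(x)-tq|<\tau t\}.$$
This set has positive measure, and $|x-x_0|\lesssim t$ on it. By Assumption 1 and Lemma 2, $|h_j|_{C^1}\lesssim\delta$. For small $\delta$ it follows that $|\xi_j-\xi_j(x_0)|\le\tau t$ on $E$ for all $j$.

On $E$ we therefore have $\phi+\xi_k\in\mathcal O$, so that $B_k\in\mathcal B$ whatever $B_{k-1}$ is. For $j>k$ we have $\phi+\xi_j\in\mathcal C$, so that $B_j$ stays in $\mathcal B$. No member of $\mathcal B$ is optimal for $\phi(x)\in\mathcal C$. This contradicts $\sigma_j\to0$.

If $m=3$, the surjective matrix $TC$ is invertible, which gives the last statement in a).

*Step 4: Proof of b).* The map $\Sigma Z$ sends $\mathcal C_+$ and $-\mathcal C_+$ onto open cones in the positive and the negative orthant, respectively. Suppose that $\Sigma\zeta_N(x_0)$ has a negative entry. Choose $w$ in the first cone and not parallel to $\Sigma\zeta_N(x_0)$. Along the ray $\Sigma\zeta_N(x_0)+sw$, $s>0$, the entries eventually become positive, but not all at the same time. If $\Sigma\zeta_N(x_0)$ has no negative entry, it has a positive one, and we argue in the same way with the second cone. In either case there is $q\in\mathcal C$ such that $Z(q)+\zeta_N(x_0)$ is mixed.

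For a small fixed $\tau'>0$ and all small $t$, we thus have $B_0\in\mathcal B$ on $E=\{x\in V:|\phi(x)-tq|<\tau't\}$. By Lemma 2, $\varepsilon_j=O(t^2)$ uniformly in $j$. Hence $\phi+\xi_j\in\mathcal C$ and $B_j\in\mathcal B$ on $E$ for all $j$. Consequently $|\omega_j|\ge ct$ on a set of measure at least $ct^3$, where $c>0$ depends on $\zeta$. Now (10) gives the assertion. ■

**EXAMPLE 2** In the three-dimensional problem of Section 5.2, reverse the direction of the second constraint. The constraints become
$$2u_1+u_2\le\psi_1,\qquad-2u_1+u_2-u_3\le\psi_2,\qquad u_1\le\psi_3 .$$
For $W=I$ we have $s_{13}^2=\frac45$, $s_{23}^2=\frac23$, $s_{12}s_{13}s_{23}=\frac25$ and $s_{13}s_{23}<0$, and we find $\gamma(D)=\frac{16}{15}$. By Proposition 1, Theorem 4 applies to a nonempty open set of bounds $\psi$. This holds for every $\alpha>0$, every $Q$, and both state equations of Example 1. With the weight $W=C^TC$, in contrast, the order is at least $2$ whenever Assumption 3 holds.

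## 7. Appendix

*Proof* (of **Proposition 1**). The substitution $u=\tilde u+C^TD^{-1}\psi$ moves $\psi$ from the constraint into the linear term of (2). Hence $u^*\in U$, and with it $q^*\in C^1$, depends continuously on $\psi$. Conversely, given $q\in C^1$, let $z$ solve (3) with right-hand side $q$, and put
$$u=-(I+K)^{-1}\big(g+C^T\max(z,0)\big),\qquad\psi=-C(Ku+g)-q .$$
Then $Cu-\psi=\min(z,0)$, so $u$ solves (2) for this $\psi$. These formulas define a continuous inverse.

It remains to show that Assumption 3 is an open and dense condition on $q^*$. There are finitely many maps $T=T_{F,N}$, and all are surjective. Let $q$ be smooth. By Sard's theorem, for almost every constant $v\in\mathbb R^l$, zero is a regular value of each $T(q+v)$. Since $\partial\Omega$ is a null set, for almost every $v$ the maps with $|N|=n$ also have no zero on $\partial\Omega$. This proves density.

For openness, let $q_j\to q$ in $C^1$, where $q$ satisfies Assumption 3 and $q_j$ violates it at $x_j$. We may suppose that $x_j\to x_0$ and that the index sets $F',N'$ of $q_j$ at $x_j$ do not depend on $j$. The sets $F,N$ of $q$ at $x_0$ satisfy $F\subset F'$ and $F'\cup N'\subset F\cup N$. Eliminating in two stages gives $T_{F',N'}=T'T_{F,N}$ with $T'$ surjective. Hence the rank condition holds at $x_j$ for large $j$. If $x_j\in\partial\Omega$ and $|N'|=n$, then $x_0\in\partial\Omega$ and $|N|\ge n$, which is excluded as well. This is a contradiction. ■

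*Proof* (of **Lemma 3**). The proof has four steps.

*Step 1: Maps on small cubes.* Let $\Phi$ map the subsets of $N$ to subsets of $N$. Suppose that it has a fixed point $B^\circ$ and that
$$\text{for }B\ne B'\text{ there is }i\in B\triangle B'\text{ with }i\notin\Phi(B)\triangle\Phi(B').\tag{19}$$
This is the unique sink condition of Szabó and Welzl (2001). Relabel every set $B$ as $B\triangle B^\circ$, so that $\Phi(\emptyset)=\emptyset$. By (19), whether $i\in\Phi(B)$ depends only on $B\setminus\{i\}$. Write $i\to j$ if $j\in\Phi(\{i\})$. There are no loops, and (19) excludes $i\to j\to i$.

If $\nu\le2$, some index receives no arrow and so occurs in no $\Phi(B)$. By induction on $\nu$, every orbit reaches $\emptyset$ within $\nu=r_\nu$ steps.

Let $\nu=3$. Then $\Phi$ is determined by the arrows and by $G=\Phi(N)$. Condition (19) for the pairs $(\emptyset,N)$ and $(\{i\},N)$ shows that $G\ne N$ and that
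$$\text{for each }i\text{ there is }j\ne i\text{ with}\quad(i\to j)\iff(j\in G).\tag{20}$$

Suppose first that the arrows form a cycle, say $i\to i+1$ modulo 3. By (20), $i-1\in G$ implies $i+1\in G$, so $G=\emptyset$. Then $\Phi(\{i\})=\Phi(\{i,i+1\})=\{i+1\}$. We call such a map *cyclic*. It sends the complement of the fixed point to the fixed point, and it maps the other six sets among themselves.

Otherwise we number the indices so that all arrows point upwards. If some index occurs in no $\Phi(B)$, the case $\nu=2$ shows that three steps suffice. If every index occurs, then $1\in G$. Now (20) with $i=3$ gives $2\notin G$, and therefore $1\to2$. By (20) with $i=1,2$, the statements $1\to3$, $2\to3$ and $3\in G$ are equivalent. All three hold, since the index 3 occurs. Thus
$$\{1\},\{1,2\}\mapsto\{2,3\};\qquad\{2,3\},N\mapsto\{1,3\};\qquad\{2\},\{1,3\}\mapsto\{3\};\qquad\{3\}\mapsto\emptyset .$$
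In summary, unless $\Phi$ is cyclic, every orbit reaches $B^\circ$ within $r_\nu$ steps.

*Step 2: Selections.* Fix $q$, and let $\mu_B=E_Bz_B(q)$ and $w_B=z_B(q)-\mu_B$. Then $S\mu_B+w_B=q$ and $\mu_B\cdot w_B=0$. It follows that
$$(\mu_B-\mu_{B'})^TS(\mu_B-\mu_{B'})=\mu_B\cdot w_{B'}+\mu_{B'}\cdot w_B=\sum_{i\in B\triangle B'}z_B(q)_i\,z_{B'}(q)_i .\tag{21}$$
Put $B$ and $B'$ in the same *class* if $\mu_B=\mu_{B'}$. In that case $z_B(q)=z_{B'}(q)$, and this vector vanishes on $B\triangle B'$. The optimal sets form one class.

A *selection* for $q$ is a map $\Phi$ as in Step 1 such that $\Phi(B)$ fits $z_B(q)$ for all $B$. Its fixed point is optimal. By (21), the fitting property alone implies (19) for sets in different classes. Within a class, (19) holds if $\Phi$ is constant there.

*Step 3: Cyclic selections.* Let $q\ne0$ have a cyclic selection $\Phi$. We show that $\gamma(S)\ge1$. The map $B\mapsto N\setminus\Phi(B)$ is a selection for $-q$ with fixed point $N\setminus B^\circ$. It maps the same six sets among themselves, so it is cyclic too. We may therefore assume that $|B^\circ|\le1$, and also that $S$ has unit diagonal. Let $t_i=|Z(q)_i|$. These numbers are not all zero.

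If $B^\circ=\emptyset$, an arrow $i\to j$ implies $t_j\le s_{ij}t_i$. A cycle is then impossible, because $|s_{ij}|<1$. Hence we can number the indices so that $B^\circ=\{3\}$ and $1\to2\to3\to1$. The three arrows require
$$z_{\{1,3\}}(q)_2\ge0,\qquad z_{\{2,3\}}(q)_3\le0,\qquad z_\emptyset(q)_1\ge0.$$
Since $Z(q)=(-t_1,-t_2,t_3)$, these conditions read
$$(1-s_{13}^2)\,t_2\le(s_{12}-s_{13}s_{23})\,t_1,\qquad(1-s_{23}^2)\,t_3\le-s_{23}t_2,\qquad t_1\le s_{13}t_3 .\tag{22}$$
If one $t_i$ vanished, all would. So all are positive, and $s_{13}>0>s_{23}$. Multiplying the three inequalities gives
$$(1-s_{13}^2)(1-s_{23}^2)\le-s_{13}s_{23}(s_{12}-s_{13}s_{23}).\tag{23}$$
This is equivalent to $s_{13}^2+s_{23}^2-s_{12}s_{13}s_{23}\ge1$, so $\gamma(S)\ge1$.

Conversely, let $\gamma(S)>1$. Number the indices so that $s_{13}>0>s_{23}$ and (23) is strict. The strict form of (22) then has a nonempty open cone of positive solutions. Let $\mathcal C_+$ be the cone of the corresponding vectors $q=M_{\{3\}}(S)(-t_1,-t_2,t_3)^T$, with the finitely many planes $z_B(q)_i=0$ removed. For $q\in\mathcal C_+$ the map $\Phi_q$ is a cyclic selection with fixed point $\{3\}$, and $\Phi_{-q}(B)=N\setminus\Phi_q(B)$. This proves b).

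*Step 4: Proof of a).* Here $q\ne0$, so by Step 3 no selection is cyclic. Let $B_0,B_1,\dots$ be a path, which we may extend indefinitely.

Suppose that two of its non-optimal members lie in the same class, and let $B_{s'}$ be the first member that repeats a class. Define $\Phi=B_{s+1}$ on the class of $B_s$ for $s<s'$. On each remaining class let $\Phi$ be a constant fitting set. This is a selection with an orbit that never becomes optimal, contrary to Step 1.

Hence the non-optimal members lie in distinct classes, and there is a first optimal member $B_{s'}$. Define $\Phi$ as before outside the optimal class. The optimal class is a cube of dimension $j\le2$, spanned by the zero entries of $Z(q)$. On it we define $\Phi$ as follows.

- If $j=0$, let $\Phi(B_{s'})=B_{s'}$.
- If $j=1$, with zero entry $i$, let $\Phi\equiv B_{s'}\triangle\{i\}$.
- If $j=2$, with zero entries $i$ and $i'$, label the sets relative to $B_{s'}\triangle\{i\}$. Let $\Phi(\{i\})=\Phi(\{i,i'\})=\{i'\}$ and $\Phi(\{i'\})=\Phi(\emptyset)=\emptyset$.

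In each case (19) holds, and the orbit of $B_0$ needs exactly $s'+j$ steps to reach the fixed point. By Step 1, $s'+j\le r_\nu$. ■
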